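# INTERSECTIONAL RISK CERTIFICATION WITH A DIMENSION-FREE LABEL BUDGET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A selective predictor that is safe on a few named groups can still fail on their intersections. With $d$ attributes there are exponentially many intersectional groups, and a method that reports on each of them can need order $d$ labels. We show that the guarantee needed for deployment, that all these groups are safe, does not carry this cost. For independent attributes, our design, SPLICE, estimates the worst mean loss over all intersections of mass at least $\gamma$, to any fixed accuracy, from $\gamma^{-1-o(1)}$ labels. The budget does not depend on the number of attributes, on their ranges, or on how many conditions define a group, and the bounded loss is arbitrary. The exponent is optimal, because $1/\gamma$ disjoint groups already need order $1/\gamma$ labels. For populations with density at most $W$ relative to a product distribution, the budget remains dimension-free and is polynomial in $W$, and polynomial growth in $W$ is necessary. The proof rests on two sampling theorems for functions on product spaces. They also show that the cut norm of a bounded tensor of any order can be estimated to accuracy $\varepsilon$ from $\tilde O(\varepsilon^{-7})$ entries.

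## 1 INTRODUCTION

Risk control for selective prediction uses labeled data to choose a confidence threshold at which the error rate on accepted inputs is at most $\alpha$ (Bates et al., 2021; Angelopoulos et al., 2025). Anonymous (2027) asks what this guarantee costs when it must hold in each of $K$ disjoint groups. Their method, SPARC, keeps one confidence sequence per group and threshold. Its budget is the sum of the groups' requirements, each with a factor logarithmic in $K$.

The groups on which a model may fail are rarely a short disjoint list. They are intersections of conditions on many attributes (Kearns et al., 2018), such as language, topic, prompt format and user profile. For conjunctions of $d$ binary attributes, uniform convergence bounds the mean loss of every group of mass at least $\gamma$ within $\varepsilon$ using $\tilde O(d/(\gamma\varepsilon^2))$ labels. No choice of queries removes the factor $d$ as long as each group receives its own verdict (Theorem 4(c)).

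Deploying a shared threshold, however, calls for a single verdict: is any sufficiently large group unsafe? We show that the label cost of this question does not depend on $d$. With independent attributes and a fixed margin, protecting *all* intersections of mass $\gamma$ costs about as much as protecting *one* partition into groups of that mass.

**Approach.** SPLICE splits the attributes into random blocks, draws a few values of each block from unlabeled data, and labels random recombinations of these values. Each query is marginally a representative input, but the queries share parts. The method then looks for a bad box in the resulting finite grid.

A bad population group is easily seen to leave a bad box in the grid. The converse is the difficulty. A box chosen after inspecting the grid may exploit both the merging of attributes and the particular values drawn, and we must turn every such box into a population group that is nearly as bad.

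**Contributions.**

- We estimate the worst-group mean from a number of nonadaptive labels that is independent of $d$ and nearly linear in $1/\gamma$. This certifies a shared threshold for all intersectional groups (Theorem 1, Corollary 1).
- We prove that merging attributes at random, and subsampling their values, both preserve the worst-group mean (Theorems 2–3).
- We extend the certificate to dependent attributes through an order-independent estimator of the cut norm (Corollary 2). The earlier estimators known to us require either a fixed number of attributes or uniformly distributed bits.
- Lower bounds show that the exponent of $1/\gamma$ is optimal. They also show that i.i.d. labeling, per-group verdicts and unrestricted dependence each rule out a dimension-free budget (Theorem 4).

## 2 PROBLEM SETUP

**Attributes and groups.** An input has attributes $X\in\Omega=\Omega_1\times\dots\times\Omega_d$, where the $\Omega_i$ are arbitrary standard Borel spaces. A *group* is a product $G=G_1\times\dots\times G_d$ of measurable sets. This includes conjunctions of any length and axis-parallel boxes. Let $Q=Q_1\otimes\dots\otimes Q_d$ be a product distribution. Until Section 4.3, the population law of $X$ is $Q$.

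**Selective prediction.** An input also has a confidence score and a loss $L\in[0,1]$, whose joint law given $X$ is arbitrary. Let $A_\tau$ indicate that the score is at least $\tau$. The acceptance rate and selective risk of a group are

$$c_G(\tau)=\mathbb E[A_\tau\mid X\in G],\qquad R_G(\tau)=\mathbb E[L\mid A_\tau=1,\ X\in G],$$

with $R_G(\tau)=0$ if nothing is accepted.

**Data and label budget.** Unlabeled draws from $Q$ are free, and $Q$ need not be otherwise known. One label buys the score and loss of a fresh input with attributes $x$ of our choice. Deterministic losses are allowed. Such access is available when test cases are generated from their attributes, as in simulators, templated benchmarks and factorial audits.

**Worst-group mean.** Suppose that a query at $x$ returns $Y\in[-1,1]$ with mean $f(x)$, independently across queries. A *soft group* is a function $g(x)=\prod_i g_i(x_i)$ with $0\le g_i\le1$. Its *mass* is $\mathbb E g$ and its *mean* is $\mathbb E[fg]/\mathbb Eg$, with expectations under $Q$. Define

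$$\Phi(\gamma)=\sup\Big\{\frac{\mathbb E[fg]}{\mathbb Eg}:\ g\text{ is a soft group},\ \mathbb Eg\ge\gamma\Big\}. \tag{1}$$

Soft groups serve only to handle atoms.

**Lemma 1.** *(a) For $0\le\xi<1$, a soft group of mass at least $(1-\xi)\gamma$ has mean at most $\Phi(\gamma)+2\xi$.*

*(b) Every soft group is a mixture of indicators of groups. If all groups of mass at least $\varepsilon\gamma$ have mean at most $0$, then $\Phi(\gamma)\le\varepsilon$.*

*(c) If every $Q_i$ is atomless, the supremum in (1) is unchanged when restricted to groups.*

**Notation.** We write $[s]=\{1,\dots,s\}$. The letter $C$ denotes absolute constants, and $\tilde O$ hides logarithmic factors.

## 3 SPLICE: SUBGROUP PROTECTION BY LABELING INTERSECTIONAL CROSSOVER EXAMPLES

Fix $\gamma,\varepsilon\in(0,1]$ and an integer $T\ge2$. Put $\varepsilon_0=\varepsilon/5$, $\lambda=\log(e/\gamma)$ and $\Lambda=\log(e/(\gamma\varepsilon))$. With sufficiently large constants, chosen in this order, set

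$$m=\Big\lceil\Big(\frac{C}{\gamma\varepsilon}\Big)^{30}\Big\rceil,\quad t=\Big\lceil\frac{C\Lambda^4}{\varepsilon^4}\Big\rceil,\quad \beta=\frac{\varepsilon_0}{4\lambda},\quad k=\Big\lfloor\frac{\lambda}{\log T}\Big\rfloor,\quad n_1=\Big\lceil C\Big(\frac2\beta\Big)^k\Big\rceil,\quad n_2=\Big\lceil\frac{CtT\Lambda^2}{\gamma\varepsilon^2}\Big\rceil .$$

**Blocks and grids.** A uniformly random map $h:[d]\to[m]$ merges the attributes into blocks. The label budget depends on $m$ only through $\log m$. For block $j$ we draw $s_j$ independent values $V_j(1),\dots,V_j(s_j)$ from its marginal law. An index $z\in\prod_j[s_j]$ then names the spliced input $V(z)=(V_j(z_j))_{j\le m}$.

A *grid box* is a product $B=\prod_jB_j$ with $B_j\subseteq[s_j]$. Its *size* is $\prod_j|B_j|/s_j$, and its *average* is the mean of $f(V(z))$ over $z\in B$.

**Random side lengths.** A rare condition appears in the grid only if its block has many values. A common condition can be searched cheaply only if its block has few. We do not know which blocks are which, so each trial guesses:

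$$s_j=2t\,T^{1+b_j},\qquad b_j=\min(b'_j,k),\qquad \Pr(b'_j=b)=(1-\beta)\beta^b\quad(b\ge0), \tag{2}$$

independently over $j$. A group of mass $\gamma$ has at most $k$ conditions rarer than $1/T$, so few guesses are needed.

**Admissible boxes.** A grid box is *admissible* if its size is at least $(1-\varepsilon_0)\gamma$ and every side either equals $[s_j]$ or satisfies $t\le|B_j|\le4tT$.

**Algorithm 1** (one run of SPLICE)

1. Draw $h$.
2. In each of $n_1$ independent trials:
   - Draw side lengths by (2), and draw the values $V_j(v)$.
   - Draw $n_2$ independent uniform indices $z$ and label each $V(z)$.
   - For every admissible box, average the responses whose indices lie in it, using $0$ if there are none.
3. Return the largest of these averages over all trials.

The estimate $\hat\Phi$ is the median of $O(\log(1/\delta))$ independent runs.

## 4 THEORY

### 4.1 VALIDITY AND LABEL COMPLEXITY

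**Theorem 1** (Dimension-free estimation). *Let $\gamma,\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$. For a suitable $T$, and for every $d$, $Q$ and $f$, SPLICE satisfies $|\hat\Phi-\Phi(\gamma)|\le\varepsilon$ with probability at least $1-\delta$. It uses at most $N(\gamma,\varepsilon)\log(1/\delta)$ labels, where*

$$N(\gamma,\varepsilon)=\frac{C\Lambda^6}{\gamma\,\varepsilon^6}\,\min\Big\{\frac1\gamma,\ \exp\Big(2\sqrt{\lambda\log(40\lambda/\varepsilon)}\Big)\Big\}. \tag{3}$$

*All queries are chosen before any label is seen, and each has law $Q$.*

For fixed $\varepsilon$, the bound (3) is $\gamma^{-1-o(1)}$.

To certify selective risk we center the loss, as SPARC does. For a margin $0<\Delta\le\alpha<1$, take $Y=(L-\alpha+\Delta)A_\tau$. The mean of a group is then

$$c_G(\tau)\,\big(R_G(\tau)-\alpha+\Delta\big). \tag{4}$$

The same labels serve every threshold.

**Corollary 1** (Intersectional certificate). *Fix $M$ thresholds and an acceptance floor $c\in(0,1]$. Put $\varepsilon=c\Delta/3$, and certify $\tau$ when its estimate is at most $2\varepsilon$. With $N(\gamma,\varepsilon)\log(M/\delta)$ labels, both statements below hold with probability at least $1-\delta$.*

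*(a) Every certified $\tau$ has $R_G(\tau)\le\alpha$ for all groups with $Q(G)\ge\gamma$ and $c_G(\tau)\ge c$.*

*(b) Every $\tau$ with $R_G(\tau)\le\alpha-\Delta$ for all groups of mass at least $\varepsilon\gamma$ is certified. For atomless attributes, $\varepsilon\gamma$ can be replaced by $\gamma$.*

Deploying the smallest certified threshold therefore gives every group at least the coverage of any threshold described in (b).

### 4.2 TWO SAMPLING THEOREMS

Let $\Phi_h(\gamma)$ be the worst-group mean when each block counts as one attribute. Merging enlarges the class of groups, so $\Phi_h\ge\Phi$. The enlargement is vast, since a side may now be any function of about $d/m$ attributes. It nevertheless gains almost nothing.

**Theorem 2** (Merging attributes). *If $m\ge(C/(\gamma\varepsilon))^{30}$, then $\Phi_h(\gamma)\le\Phi(\gamma)+\varepsilon$ with probability at least $0.9$ over $h$.*

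It is not enough to isolate a few influential attributes. A group may exclude a rare value from each of very many attributes, and these exclusions can matter jointly although none matters alone. The proof treats the two effects separately (Appendix A.2).

**Theorem 3** (Sampling values). *Let $f$ be a $[-1,1]$-valued function of $m$ independent attributes, with worst-group mean $\Phi$. Form a grid from $s_j$ independent values of attribute $j$, for any fixed $s_1,\dots,s_m$. Let $\lambda\ge\max\{1,\log(1/\gamma)\}$ and*

$$t\ge\frac{C\lambda}{\varepsilon^2}\Big(\frac{\lambda^2\log(m+1)}{\varepsilon^2}+\log\frac1\delta\Big).$$

*With probability at least $1-\delta$, every grid box of size at least $\gamma$ whose sides all have at least $t$ elements has average at most $\Phi(\gamma)+\varepsilon$.*

The required side length is polylogarithmic in $m$ and $1/\gamma$, although the error is measured inside a box of size $\gamma$. This is what makes (3) nearly linear. The proof reveals a few random points of the selected box. Given these, one more point has nearly independent coordinates, and its marginals determine a population group (Appendix A.3).

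### 4.3 DEPENDENT ATTRIBUTES

Let $\mathrm{cut}(f)=\sup_G\mathbb E_Q[f\mathbf 1_G]$, where $G$ ranges over all groups, including the empty one.

**Corollary 2.** *(a) For every $d$ and $Q$, $\mathrm{cut}(f)$ can be estimated within $\varepsilon$, with probability at least $1-\delta$, from $\tilde O(\varepsilon^{-7})\log(1/\delta)$ nonadaptive labels.*

*(b) Let the population law $P$ of $X$ have a known density $w=dP/dQ\le W$. Call $P(X\in G,A_\tau=1)$ the accepted share of $G$. There is a certificate using $\tilde O\big((W/(\gamma\Delta))^7\big)\log(M/\delta)$ labels for which, with probability at least $1-\delta$:*

- *at every certified $\tau$, all groups with accepted share at least $\gamma$ have risk at most $\alpha$;*
- *$\tau$ is certified whenever all groups with accepted share at least $\gamma\Delta/3$ have risk at most $\alpha-\Delta$.*

The normalized cut norm of an order-$d$ tensor $f$ is $\max\{\mathrm{cut}(f),\mathrm{cut}(-f)\}$ under the uniform distribution. The distance from a $\{0,1\}$-valued function $F$ to the nearest conjunction is $\mathbb EF-\mathrm{cut}(2F-1)$. Part (a) estimates both with no dependence on $d$.

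### 4.4 LOWER BOUNDS: WHAT A DESIGN CAN AND CANNOT BUY

In this section all inputs are accepted, losses are binary, and $P$ is known. A *certifier* must satisfy two conditions:

- It accepts with probability at least $2/3$ if every group of mass at least $\gamma\Delta/3$ has risk at most $\alpha-\Delta$.
- It accepts with probability at most $1/3$ if some group of mass at least $\gamma$ has risk above $\alpha$.

Corollaries 1 and 2 both provide certifiers. Queries may be adaptive unless stated otherwise.

**Theorem 4** (Lower bounds). *(a) For $\Delta\le1/8$ and $\alpha=1/2+\Delta$, there is a population with one attribute on which every certifier needs $\Omega(1/(\gamma\Delta^2))$ labels.*

*In the remaining parts, $(\gamma,\alpha,\Delta)=(0.2,\,0.55,\,0.03)$.*

*(b) For $d$ independent bits with mean $1/d$, a certifier that labels i.i.d. inputs needs $\Omega(\sqrt d)$ labels.*

*(c) On the same population, consider a procedure that gives a verdict on every group of mass at least $\gamma$. If, with probability $2/3$, it certifies all those with risk at most $\alpha-\Delta$ and none with risk above $\alpha$, then it needs $\Omega(d)$ labels.*

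*(d) For arbitrarily large $W$, there is a population with two attributes and $dP/dQ\le W$ on which every certifier needs $W^{\Omega(1)}$ labels.*

On the population in (b) and (c), SPLICE uses a constant number of labels. Part (d) and Corollary 2 show that the worst-case cost, at these parameter values, is $W^{\Theta(1)}$. It is governed by the dependence among the attributes, whatever their number.

## 5 RELATED WORK

**Group-conditional risk control and auditing.** Anonymous (2027) is our starting point, and we take from it the shared-threshold guarantee, the centered loss and the weight bound $W$. Aldirawi & Guo (2026) extend conformal risk control to overlapping groups, and Cieślak & Czyżewski (2026) study the cost of auditing a menu of acceptance rules. Cherian & Candès (2024) give simultaneous bounds for rich group classes, and Zhou et al. (2026) search adaptively for failing subgroups. Katz-Samuels et al. (2020) replace union bounds by Gaussian widths in experimental design.

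The closest auditing result is that of Monteiro Paes et al. (2024), who show that non-i.i.d. sampling can remove the dependence on the number of groups. Their groups are disjoint cells, which corresponds to one attribute here.

**Property testing.** Estimating the best fit in a class can be cheaper than finding it (Kong & Valiant, 2018; Blum & Hu, 2018). Sampling theorems for cuts go back to Goldreich et al. (1998) and Frieze & Kannan (1999). Alon et al. (2003) treat tensors, with bounds that grow with the order.

For uniform bits, a group of mass $\gamma$ involves at most $\log_2(1/\gamma)$ attributes, and dimension-free bounds follow from tolerant junta testing (De et al., 2019; see also Nadimpalli & Patel, 2024). That reduction fails for biased or continuous attributes. Bhangale et al. (2024) prove dimension-free inverse theorems that detect correlation with product functions, without estimating its value.

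**Techniques.** Random blocks come from group screening (Watson, 1961) and junta testing (Fischer et al., 2004; Blais, 2009). Recombining inputs is the pick-freeze device of Sobol' (1993). Hatami (2012) shows the role of rare coordinate values in general product spaces.

Reducing correlations by conditioning is due to Montanari (2008) and Raghavendra & Tan (2012), and our use of symmetry within each block resembles the de Finetti arguments of Brandão & Harrow (2013). The additional step in Theorem 3 recovers a group with nearly the full mass $\gamma$, which a bound on relative entropy alone does not give. Theorem 4(d) follows the spirit of Goldreich & Ron (2002).

## 6 DISCUSSION

The number of intersectional groups does not by itself make certification expensive. At a fixed margin, the cost is set by the smallest protected mass and by the dependence among attributes.

Several limits remain. The design must be able to label chosen attribute combinations, and it gives one verdict per threshold. The exponent of $1/\varepsilon$ is determined only between $2$ and $6$, and the exponent of $W$ is not determined either. The constants are large and the search over boxes is exhaustive, so the result concerns label complexity and we report no experiments. We have not studied how much an imputed loss would save.

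## A PROOFS

We use the orthogonal (ANOVA) decomposition $F=\sum_SF_S$ on a product space. Here $F_S$ depends only on the coordinates in $S$ and has mean zero in each of them. In particular, $F_{\{i\}}=\mathbb E[F\mid x_i]-\mathbb EF$. Norms are $L^2$ norms.

For finite measures, write $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. For probability measures we use these standard facts:

- $H^2$ is at most the KL divergence and at most the $\chi^2$ divergence.
- $H^2$ is subadditive over products and does not increase under Markov kernels.
- If $|f|\le1$, then $|\int f\,d(\mu-\nu)|$ is at most $2H(\mu,\nu)$ and at most $\sqrt{2\,\mathrm{KL}(\mu\|\nu)}$.

### A.1 PROOF OF LEMMA 1

(a) If the mass is below $\gamma$, raise the factors along $g_i+u(1-g_i)$ until it equals $\gamma$. The added weight is at most a $\xi$ fraction of the new mass, so the mean changes by at most $2\xi$.

(b) Take independent uniform $U_i\in[0,1]$ and $G=\prod_i\{g_i\ge U_i\}$. Then $g=\mathbb E_U\mathbf 1_G$. Under the hypothesis, $\mathbb E_Q[f\mathbf 1_G]\le\varepsilon\gamma$ for every $G$. Hence $\mathbb E[fg]\le\varepsilon\gamma$.

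(c) For $i=1,\dots,d$ in turn, replace $g_i$ by the indicator of a set of measure $\mathbb Eg_i$ on which $x_i\mapsto\mathbb E[f\prod_{i'\ne i}g_{i'}\mid x_i]$ is largest. This preserves the mass and does not lower the mean. □

### A.2 PROOF OF THEOREM 2

We first show that a small exclusion can be imitated, to first order, by exclusions on single attributes.

**Lemma 2.** *Let $u$ be a $[0,1]$-valued function of finitely many independent attributes, with mean $\theta\le1/100$. There is a soft group $g'$ with $\mathbb Eg'\ge(1-\theta)(1-4\theta^{4/3})$ and*

$$\sum_i\Big\|\Big(\frac{1-u}{1-\theta}\Big)_{\{i\}}-\Big(\frac{g'}{\mathbb Eg'}\Big)_{\{i\}}\Big\|^2\le C\theta^{5/4}.$$

*Proof.* Assume $\theta>0$. Define

$$u_i=\mathbb E[u\mid x_i],\qquad E_i=\{u_i>\theta^{1/3}\},\qquad a_i=u_i\mathbf 1_{E_i},\qquad b_i=u_i-a_i,$$

and take $g'=\prod_i(1-a_i)$.

*Mass.* Markov's inequality gives $\Pr(E_i)\le\theta^{2/3}$. For a set $I$ of attributes, let $p_I=\sum_{i\in I}\Pr(E_i)$. The events $E_i$ are independent, so Bonferroni's inequality gives

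$$\theta\ \ge\ \mathbb E\big[u\mathbf 1_{\bigcup_IE_i}\big]\ \ge\ \sum_{i\in I}\mathbb Ea_i-\frac{p_I^2}2\ \ge\ \theta^{1/3}p_I-\frac{p_I^2}2. \tag{5}$$

If $\sum_i\Pr(E_i)>2\theta^{2/3}$, some $I$ has $2\theta^{2/3}<p_I\le3\theta^{2/3}$. Then (5) gives $\theta\ge2\theta-4.5\,\theta^{4/3}$, which is false for $\theta\le1/100$. So the sum is at most $2\theta^{2/3}$. Applying (5) to all attributes now yields

$$\sum_i\mathbb Ea_i\le\theta+2\theta^{4/3}\le2\theta .$$

Since $\mathbb Eg'\ge1-\sum_i\mathbb Ea_i$, the mass bound follows.

*Components.* Let $S=\sum_i(b_i-\mathbb Eb_i)$ and $v=\mathbb ES^2$. Because $a_ib_i=0$ and $\mathbb Eb_i\le\theta$,

$$\mathbb E[uS]=\sum_i\mathrm{Cov}(u_i,b_i)=v-\sum_i\mathbb Ea_i\,\mathbb Eb_i\ge v-2\theta^2 .$$

The summands of $\theta^{-1/3}S$ are independent, centered and bounded by one. The inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives $\log\mathbb E\exp(\theta^{-1/3}S)\le\theta^{-2/3}v$. The probability density $u/\theta$ has relative entropy at most $\log(1/\theta)$. The variational inequality for relative entropy therefore gives

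$$\mathbb E[uS]\le\theta^{4/3}\big(\theta^{-2/3}v+\log(1/\theta)\big).$$

Comparing the two bounds gives $v\le C\theta^{5/4}$. The $i$-th difference in the statement equals

$$-\frac{b_i-\mathbb Eb_i}{1-\theta}-(a_i-\mathbb Ea_i)\Big(\frac1{1-\theta}-\frac1{1-\mathbb Ea_i}\Big).$$

As $0\le\mathbb Ea_i\le\theta$, the squared norms sum to at most $Cv+C\theta^2\sum_i\mathbb Ea_i\le C\theta^{5/4}$. □

**Step 1: a good partition.** Define the influence $I_i=\sum_{S\ni i}2^{-|S|}\|f_S\|^2$. Since $\|f\|\le1$, we have $\sum_iI_i\le1/2$.

In each nonempty block, call an attribute of largest influence its *leader*. Let $J_j$ be the total influence of the other attributes of block $j$. Then $J_j^2$ is at most the sum of $I_iI_{i'}$ over ordered pairs of distinct attributes in that block. Hence $\mathbb E\sum_jJ_j^2\le1/(4m)$.

Next, fix $S$ and reveal $h$ on it one element at a time. The first collision occurs after exactly $a$ distinct values with probability at most $a/m$, and then $|h(S)|\ge a$. Thus

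$$\mathbb E\big[2^{-|h(S)|}\mathbf 1\{h\text{ is not injective on }S\}\big]\le\sum_{a\ge1}\frac{a2^{-a}}m=\frac2m .$$

By Markov's inequality, with probability at least $0.9$,

$$\max_jJ_j\le\frac3{\sqrt m},\qquad\sum_{S:\ h\text{ not injective on }S}2^{-|h(S)|}\|f_S\|^2\le\frac{40}m. \tag{6}$$

Fix such an $h$. Let $\omega=\kappa\varepsilon^2\gamma^3$ for a small absolute constant $\kappa$. The hypothesis on $m$ ensures $m\ge\omega^{-10}$. Recall that $\lambda=\log(e/\gamma)\le1/\gamma$.

**Step 2: the replacement group.** Let $g=\prod_jg_j$ be any soft group on the blocks, with $\pi_j=\mathbb Eg_j$ and $\prod_j\pi_j\ge\gamma$. We may take $g_j=1$ on empty blocks. Put $\theta_j=1-\pi_j$, so that $\sum_j\theta_j\le\lambda$.

Call block $j$ *heavy* if $\theta_j>\omega^4$, and *light* otherwise. There are at most $\lambda\omega^{-4}$ heavy blocks. Define $g'_j$ as follows:

- For a heavy block, $g'_j$ is the conditional expectation of $g_j$ given the leader.
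- For a light block, $g'_j$ comes from Lemma 2 applied to $1-g_j$.

Then $g'=\prod_jg'_j$ is a soft group on the original attributes. With $\underline\pi_j=\min(\pi_j,\mathbb Eg'_j)$,

$$\prod_j\underline\pi_j\ge(1-4\lambda\omega)\gamma\ge\gamma/2. \tag{7}$$

Write $\rho=g/\mathbb Eg$ and $\rho'=g'/\mathbb Eg'$. It remains to bound $\langle f,\rho-\rho'\rangle$.

**Step 3: negligible components.** Let $\mathcal S$ consist of the sets that meet every block at most once and meet heavy blocks only in their leaders. By (6),

$$\sum_{S\notin\mathcal S}2^{-|h(S)|}\|f_S\|^2\le\frac{40}m+\frac{3\lambda}{\omega^4\sqrt m}\le43\lambda\omega .$$

Write $\rho=\prod_j(1+\phi_j)$, where $\phi_j$ is centered and $\|\phi_j\|^2\le1/\pi_j-1$. For a set $J$ of blocks, the components $\rho_S$ with $h(S)=J$ sum to $\prod_{j\in J}\phi_j$. Therefore

$$\sum_S2^{|h(S)|}\|\rho_S\|^2=\prod_j\big(1+2\|\phi_j\|^2\big)\le\prod_j\underline\pi_j^{-2}\le\frac4{\gamma^2},$$

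and the same holds for $\rho'$. By Cauchy–Schwarz, the sets outside $\mathcal S$ contribute at most $C\sqrt{\lambda\omega}/\gamma$ to $\langle f,\rho-\rho'\rangle$.

**Step 4: the remaining components.** We have $\sum_{S\in\mathcal S}\rho_S=\prod_j(1+\ell_j)$. Here $\ell_j$ is the sum of the first-order components of $\phi_j$ for a light block, and the leader's component for a heavy one. Define $\ell'_j$ in the same way from $\rho'$, and let $D_j=\ell'_j-\ell_j$. Then $D_j=0$ on heavy blocks, and Lemma 2 gives $\sum_j\|D_j\|^2\le C\lambda\omega$.

For $u\in[0,1]$, put $\ell^u_j=\ell_j+uD_j$. Then $\Gamma_u:=\prod_j(1+\|\ell_j^u\|^2)\le2/\gamma$ by (7). The blocks are independent and the $D_j$ are centered, so

$$\begin{aligned}\Big\|\frac d{du}\prod_j(1+\ell^u_j)\Big\|^2&\le\Gamma_u\Big[\sum_j\|D_j\|^2+\Big(\sum_j|\langle D_j,\ell^u_j\rangle|\Big)^2\Big]\\&\le\Gamma_u\Big(1+\sum_j\|\ell^u_j\|^2\Big)\sum_j\|D_j\|^2\ \le\ \Gamma_u^2\sum_j\|D_j\|^2 .\end{aligned}$$

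Integrating over $u$, the sets in $\mathcal S$ also contribute at most $C\sqrt{\lambda\omega}/\gamma$.

Finally, (7) and Lemma 1(a) give $\langle f,\rho'\rangle\le\Phi(\gamma)+8\lambda\omega$. Since $\lambda\omega\le\kappa\varepsilon^2\gamma^2$, we obtain $\langle f,\rho\rangle\le\Phi(\gamma)+\varepsilon$ for small enough $\kappa$. □

### A.3 PROOF OF THEOREM 3

Let $Q_j$ be the law of attribute $j$, and let $V$ collect the sampled values. For a small absolute constant $\kappa$, put

$$\eta=\frac{\kappa\varepsilon^2}\lambda,\qquad I_0=\frac\lambda\eta\log(m+1)+\log\frac1\delta,\qquad r=\Big\lceil\frac{I_0}\lambda\Big\rceil,\qquad I=I_0+4r\lambda .$$

Then $I\le5r\lambda\le10I_0$, and the hypothesis on $t$ ensures $t\ge I/\eta$. Consequently

$$I/r^2\le8\lambda\eta,\qquad t\ge4r\lambda/\eta\ge4r. \tag{8}$$

Suppose that a box violating the conclusion exists with probability greater than $\delta$. Condition on this event, and let $B=B(V)$ be the first such box in a fixed order. Put $y_j=\log(s_j/|B_j|)$, so that $\sum_jy_j\le\log(1/\gamma)\le\lambda$. The rounded profile $q=(\lfloor y_j/\eta\rfloor)_j$ lies in a fixed set of at most $(m+1)^{\lambda/\eta}$ vectors.

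Given $V$, and independently for each $j$, draw $z_j^1,\dots,z_j^{2r}$ from $B_j$ uniformly without replacement. Let $X^a=V(z^a)$. Each $z^a$ is uniform on $B$, so

$$\mathbb Ef(X^a)>\Phi(\gamma)+\varepsilon\quad\text{for every }a. \tag{9}$$

Let $\mathcal F_a$ be generated by $q$, $z^1,\dots,z^a$ and $X^1,\dots,X^a$.

**Step 1: an entropy budget.** Compare the law of $(V,q,z)$ with a reference law under which the three are independent. Under the reference law, $V$ is unconditioned, $q$ is uniform, and the indices are drawn without replacement from all of $[s_j]$. For $b<2r$,

$$y_j\le\log\frac{s_j-b}{|B_j|-b}=\int_{|B_j|}^{s_j}\frac{dx}{x-b}\le\frac{y_j}{1-b/t}\le2y_j. \tag{10}$$

Hence the density of the true law relative to the reference law is at most $\delta^{-1}(m+1)^{\lambda/\eta}e^{4r\lambda}=e^I$. Its relative entropy is therefore at most $I$.

Call an index *used* at stage $a$ if it occurs among $z^1,\dots,z^a$. Under the reference law, given $\mathcal F_a$, the values at unused indices are independent with laws $Q_j$. In particular $X^{a+1}$ has law $Q$. Relative entropy to a product measure is at least the sum of the marginal relative entropies. The chain rule thus gives, for each $a$,

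$$\mathbb E\sum_j\sum_{v\text{ unused}}\mathrm{KL}\big(\mathrm{Law}(V_j(v)\mid\mathcal F_a)\,\big\|\,Q_j\big)\le I, \tag{11}$$

and also

$$\sum_{a=0}^{2r-1}D(a)\le I,\qquad\text{where } D(a)=\sum_j\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X^{a+1}_j\mid\mathcal F_a)\,\big\|\,Q_j\big). \tag{12}$$

**Step 2: approximate independence.** The joint law is unchanged if draws $a+1$ and $a+2$ are exchanged in a single coordinate $j$. Writing $\mathsf I$ for mutual information, we get, for $a+2\le2r$,

$$\begin{aligned}D(a+1)-D(a)&=\sum_j\mathsf I\big(X_j^{a+2};\,z^{a+1},X^{a+1}\mid\mathcal F_a\big)\\&\ge\sum_j\mathsf I\big(X_j^{a+2};X^{a+1}_{<j}\mid\mathcal F_a\big)=\sum_j\mathsf I\big(X_j^{a+1};X^{a+1}_{<j}\mid\mathcal F_a\big).\end{aligned}$$

The last sum is the expected relative entropy of $\mathrm{Law}(X^{a+1}\mid\mathcal F_a)$ to the product of its marginals.

In particular $D$ is nondecreasing, and (12) gives $D(r)\le I/r$. So some $a<r$ has $D(a+1)-D(a)\le I/r^2$. Fix this $a$, and write $\mathcal F=\mathcal F_a$ and $\nu_j=\mathrm{Law}(X_j^{a+1}\mid\mathcal F)$. By (8),

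$$\mathbb Ef(X^{a+1})\le\mathbb E\int f\,d\Big(\bigotimes_j\nu_j\Big)+4\sqrt{\lambda\eta}. \tag{13}$$

**Step 3: a population group.** Let $\pi_j=(|B_j|-a)/(s_j-a)$ and $\bar\pi_j=\mathbb E[\pi_j\mid\mathcal F]$. By (8) and (10), the numbers $\log(1/\pi_j)-y_j$ are nonnegative and sum to at most $\eta$. Jensen's inequality then gives

$$\prod_j\bar\pi_j\ge\gamma e^{-\eta},\qquad\sum_j(1-\bar\pi_j)\le\mathbb E\Big[\sum_j\log\frac1{\pi_j}\,\Big|\,\mathcal F\Big]\le2\lambda. \tag{14}$$

Let $\hat\nu_j$ be the empirical distribution of the values at unused indices of $B_j$. Let $\hat Q_j$ be that of the values at all unused indices of $[s_j]$. Then $\pi_j\hat\nu_j\le\hat Q_j$ and $\nu_j=\mathbb E[\hat\nu_j\mid\mathcal F]$. Put $Q'_j=\mathbb E[\hat Q_j\mid\mathcal F]$. There is therefore a function $g_j$ with values in $[0,1]$ such that

$$\mathbb E[\pi_j\hat\nu_j\mid\mathcal F]=g_jQ'_j,\qquad\int g_j\,dQ'_j=\bar\pi_j .$$

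Our candidate is the soft group $g=\prod_jg_j$.

**Step 4: its distribution.** The measures $\nu_j$ and $g_jQ'_j/\bar\pi_j$ are both mixtures of $\hat\nu_j$, and their mixing laws have density ratio $\pi_j/\bar\pi_j$. Put $e_j=\log(1/\pi_j)-\eta q_j$. It lies in $[0,2\eta]$ and is at most $\log(1/\pi_j)$. Since $q_j$ is $\mathcal F$-measurable,

$$H^2\Big(\nu_j,\frac{g_jQ'_j}{\bar\pi_j}\Big)\le\frac{\mathrm{Var}(e^{-e_j}\mid\mathcal F)}{\mathbb E[e^{-e_j}\mid\mathcal F]^2}\le2\,\mathbb E[e_j^2\mid\mathcal F]\le4\eta\,\mathbb E\Big[\log\frac1{\pi_j}\,\Big|\,\mathcal F\Big].$$

By (14), these terms sum to at most $8\lambda\eta$.

Next let $\chi_j^2=H^2(Q'_j,Q_j)/\bar\pi_j$ and $Z=\sum_j\chi_j^2$. We have $(s_j-a)\bar\pi_j\ge t/2$. Convexity of relative entropy and (11) therefore give

$$\mathbb EZ\le2I/t\le2\eta. \tag{15}$$

Since $g_j\le1$, we have $H(g_jQ'_j/\bar\pi_j,\ g_jQ_j/\bar\pi_j)\le\chi_j$. Normalizing a nonzero vector at most doubles its distance from a unit vector. So if $Z<1$, the probability measure $\nu'_j\propto g_jQ_j$ is well defined and lies within Hellinger distance $2\chi_j$ of $g_jQ'_j/\bar\pi_j$. Hence

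$$H^2\Big(\bigotimes_j\nu_j,\ \bigotimes_j\nu'_j\Big)\le16\lambda\eta+8Z. \tag{16}$$

The integral of $f$ under $\bigotimes_j\nu'_j$ is exactly the mean of $g$.

**Step 5: its mass.** Write $H_j=H(Q'_j,Q_j)$. The variance of $g_j$ under $Q'_j$ is at most $\bar\pi_j(1-\bar\pi_j)$. Factor $dQ_j-dQ'_j$ as a difference of squares and apply Cauchy–Schwarz:

$$\Big|\int g_j\,dQ_j-\bar\pi_j\Big|=\Big|\int(g_j-\bar\pi_j)\,d(Q_j-Q'_j)\Big|\le H_j\Big(2\sqrt{\bar\pi_j(1-\bar\pi_j)}+H_j\Big).$$

Divide by $\bar\pi_j$ and sum over $j$. By (14), the relative errors sum to at most $2\sqrt{2\lambda Z}+Z$. Thus $g$ has mass at least $\gamma(1-\eta-2\sqrt{2\lambda Z}-Z)$.

**Step 6: conclusion.** When $\lambda Z$ is below a small constant, Lemma 1(a) and (16) give

$$\int f\,d\Big(\bigotimes_j\nu_j\Big)\le\Phi(\gamma)+C\sqrt{\lambda\eta}+C\sqrt{\lambda Z}.$$

Otherwise the same bound holds because $|f|\le1$. Taking expectations and using (13) and (15) yields $\mathbb Ef(X^{a+1})\le\Phi(\gamma)+C\sqrt\kappa\,\varepsilon$. For small $\kappa$ this contradicts (9). □

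### A.4 PROOF OF THEOREM 1

Take either $T=\lceil3/\gamma\rceil$ or $T=\lceil\exp\sqrt{\lambda\log(2/\beta)}\rceil$, and note that $2/\beta=40\lambda/\varepsilon$. In the first case $k=0$. In the second, $(2/\beta)^k\le T$. The better choice gives $n_1n_2\le N(\gamma,\varepsilon)$. In both cases $\log m$, $\log n_1$ and every $\log s_j$ are $O(\Lambda)$.

It suffices to show that one run is accurate with probability at least $3/4$. Hoeffding's inequality then handles the median.

**Label noise.** We first count the admissible boxes in one trial. Each satisfies $\sum_j\log(s_j/|B_j|)\le\lambda$.

- At most $2\lambda$ sides have $|B_j|\le s_j/2$. Together they contain at most $8tT\lambda$ indices.
- Every other proper side has $s_j<8tT$ and omits at most $8tT\log(s_j/|B_j|)$ indices. Together they omit at most $8tT\lambda$.

These two lists determine the box, so there are at most $\exp(CtT\Lambda^2)$ admissible boxes.

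Given the grid, each receives at least $\gamma n_2/4$ queries except with probability $e^{-\gamma n_2/16}$. Its empirical average is then within $\varepsilon_0$ of its true average except with probability $2e^{-\gamma n_2\varepsilon_0^2/8}$. By the choice of $n_2$, all empirical averages in all trials are $\varepsilon_0$-accurate with probability at least $0.95$.

**No box is too bad.** Given $h$ and the side lengths, apply Theorem 3 to the blocks in each trial. Use mass $(1-\varepsilon_0)\gamma$, accuracy $\varepsilon_0$ and failure probability $1/(20n_1)$. Apply Theorem 2 with accuracy $\varepsilon_0$. With probability at least $0.85$, every admissible box in every trial has average at most

$$\Phi_h\big((1-\varepsilon_0)\gamma\big)+\varepsilon_0\ \le\ \Phi_h(\gamma)+3\varepsilon_0\ \le\ \Phi(\gamma)+4\varepsilon_0,$$

where the first inequality is Lemma 1(a).

**Some box is bad enough.** Fix $h$ and a soft group of mass at least $\gamma$ and mean at least $\Phi(\gamma)-\varepsilon_0$. Let $g_j$ be its factor on block $j$, and let $\pi_j=\mathbb Eg_j$. Let $b^*_j\ge0$ be the least integer with $T^{1+b_j^*}\pi_j\ge1$. Then $T^{b^*_j}\pi_j\le1$, so $\sum_jb_j^*\le k$.

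Consider one trial. With probability at least $(\beta/2)^k$, we have $b_j=b_j^*$ for every block with $b^*_j>0$.

Among the blocks with $b^*_j=0$, replace $g_j$ by $1$ wherever $b_j>0$. The sum of $\log(1/\pi_j)$ over the replaced blocks has expectation at most $\beta\lambda$. Independently of the first event, it is at most $2\beta\lambda$ with probability at least $1/2$. The replacement then changes the mean by at most $4\beta\lambda=\varepsilon_0$, and it does not lower the mass. Every retained block has $2t\le s_j\pi_j\le2tT$.

Condition on such side lengths. Form a box by putting each index $v$ into $B_j$ independently with probability $g_j(V_j(v))$. It has three properties.

- *Sides.* By Chernoff bounds, all sides meet the admissibility conditions except with probability $2me^{-t/4}$.
- *Size.* The size has expectation at least $\gamma$. Its variance, divided by its squared expectation, is
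$$\prod_{j\text{ retained}}\Big(1+\frac{1-\pi_j}{s_j\pi_j}\Big)-1\le e^{\lambda/(2t)}-1\le\frac\lambda t.$$
- *Average.* Given the sets $B_j$, the values in $B_j$ are independent with law proportional to $g_j$. The box average therefore has expectation equal to the mean of the modified group. Decompose $f$ under the product of these laws. When all $|B_j|\ge t$, the variance of the average is $\sum_{S\ne\emptyset}\|f_S\|^2/\prod_{j\in S}|B_j|\le1/t$.

By Chebyshev's inequality, with probability at least $1/2$ the box is admissible and has average at least $\Phi(\gamma)-3\varepsilon_0$. A trial thus contains such a box with probability at least $(\beta/2)^k/4$. Some trial contains one with probability at least $0.95$.

The three events hold together with probability at least $3/4$. The run then returns a value in $[\Phi(\gamma)-4\varepsilon_0,\ \Phi(\gamma)+5\varepsilon_0]$. □

### A.5 PROOFS OF COROLLARIES 1 AND 2

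**Corollary 1.** Apply Theorem 1 at level $\delta/M$ to each threshold, using the same queries.

If a group described in (a) has risk above $\alpha$, then (4) gives $\Phi(\gamma)>c\Delta=3\varepsilon$. Hence $\hat\Phi>2\varepsilon$, and $\tau$ is not certified. Under the hypothesis of (b), Lemma 1(b) or 1(c) gives $\Phi(\gamma)\le\varepsilon$. Hence $\hat\Phi\le2\varepsilon$. □

**Corollary 2.** (a) By the mixture representation in Lemma 1(b), $\gamma\,\Phi(\gamma)\le\mathrm{cut}(f)$ for every $\gamma$. Conversely, rounding the mass of a group down to a multiple of $\varepsilon$ gives

$$\mathrm{cut}(f)\le\varepsilon+\max\Big\{0,\ \max_{\gamma\in\{\varepsilon,2\varepsilon,\dots\}\cap(0,1]}\gamma\,\Phi(\gamma)\Big\}.$$

Estimate each of these values $\Phi(\gamma)$ within $\varepsilon/\gamma$, at level $\varepsilon\delta$. By the first branch of (3), each estimate costs $\tilde O(\varepsilon^{-6})\log(1/\delta)$ labels, and there are at most $1/\varepsilon$ of them. The total error is at most $2\varepsilon$, and rescaling $\varepsilon$ finishes the proof.

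(b) Take $Y=(w(x)/W)(L-\alpha+\Delta)A_\tau$. Then

$$W\,\mathrm{cut}(f)=\sup_G\ P(X\in G,A_\tau=1)\,\big(R_G(\tau)-\alpha+\Delta\big).$$

This exceeds $\gamma\Delta$ if some group with accepted share at least $\gamma$ has risk above $\alpha$. It is at most $\gamma\Delta/3$ under the stated margin condition. Estimate it within $\gamma\Delta/3$ by (a), at level $\delta/M$, and certify when the estimate is at most $2\gamma\Delta/3$. □

### A.6 PROOF OF THEOREM 4

Write $p(x)=\Pr(L=1\mid X=x)$, and let $n$ be the label budget.

**(a)** Let the attribute take $K=\lfloor1/\gamma\rfloor$ equally likely values. Under $p\equiv1/2$ the certifier must accept, and some value is queried at most $n/K$ times in expectation. Raise $p$ to $1/2+2\Delta$ at that value, so that the certifier must reject. By the chain rule, the relative entropy between the two transcript laws is at most $Cn\Delta^2/K$. Pinsker's inequality forces $n=\Omega(K/\Delta^2)$.

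**(b)** For $\sigma\in\{0,1\}^d$, let $p_\sigma$ equal $\sigma_i$ at the $i$-th unit vector and $1/2$ elsewhere. Define

$$G_\sigma=\{x:\ x_i=0\text{ whenever }\sigma_i=0\}.$$

For $d\ge2$, this group has mass at least $(1-1/d)^d\ge1/4$. Each unit vector has mass between $1/(ed)$ and $1/d$. If $\sum_i\sigma_i\ge d/3$, the risk of $G_\sigma$ under $p_\sigma$ is therefore at least $1/2+1/(6e)>0.55$.

Draw $\sigma$ uniformly, so that this condition holds with probability $1-o(1)$. The labeled sample has the same law as under $p\equiv1/2$ unless some unit vector is drawn twice. That has probability at most $n^2/(2d)$. Hence $n=\Omega(\sqrt d)$.

**(c)** By Hoeffding's inequality and a union bound, there is a set $\Sigma$ of $e^{\Omega(d)}$ vectors, each with at least $d/3$ ones, such that

$$\sum_i\sigma'_i(2\sigma_i-1)\le d/100\quad\text{for all distinct }\sigma,\sigma'\in\Sigma.$$

Under $p_\sigma$, the group $G_\sigma$ has risk above $0.55$. Every other $G_{\sigma'}$ with $\sigma'\in\Sigma$ has risk at most $1/2+(2/d)(d/100)=0.52$. Correct verdicts therefore identify $\sigma$. Each label carries at most one bit, so Fano's inequality gives $n=\Omega(d)$.

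**(d)** For every fixed $D\ge3$, there are arbitrarily large $D$-regular bipartite graphs with $v$ vertices on each side and girth $g=\Omega(\log v)$. This follows from Erdős & Sachs (1963) by taking bipartite double covers. Let $P$ be uniform on the edges of such a graph, with the two endpoints as attributes. For uniform $Q$ we have $dP/dQ\le W=v/D$.

The loss on edge $e$ is the fixed value $(1+y_e)/2$, with $y_e=\pm1$. We compare two ways of drawing $y$.

- *Safe instance.* The $y_e$ are independent uniform signs. There are $4^v$ groups and $Dv$ edges. For a large constant $D$, Hoeffding's inequality shows that, with probability $1-o(1)$, every group of mass at least $0.002$ has risk at most $0.52$.
- *Unsafe instance.* Give the vertices independent uniform signs $\sigma$. Given these, draw the $y_{ab}$ independently with mean $\sigma_a\sigma_b/4$. Consider the group of edges with both endpoints positive. By Chebyshev's inequality, its mass tends to $1/4$ and its risk to $5/8$ in probability.

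Fix the certifier's internal randomness. A transcript specifies the signs on a set $F$ of at most $n$ edges. Its likelihood ratio between the two instances is

$$\mathbb E_\sigma\prod_{ab\in F}\Big(1+\frac{y_{ab}\sigma_a\sigma_b}4\Big)=\sum_{\substack{F'\subseteq F\\ \text{all degrees even}}}4^{-|F'|}\prod_{e\in F'}y_e .$$

Each such $F'$ is an edge-disjoint union of cycles. The ratio therefore differs from one by at most $\exp(\sum_\ell N_\ell4^{-\ell})-1$, where $N_\ell$ counts the cycles of length $\ell$ in $F$.

Two vertices are joined by at most one path of length less than $g/2$. For large $g$, a cycle of length $\ell\ge g$ is thus determined by a list of at most $4\ell/g$ of its vertices. Hence $N_\ell\le(2n)^{4\ell/g}$.

If $2n\le2^{g/4}$, the sum is at most $\sum_{\ell\ge g}2^{-\ell}=o(1)$. The two acceptance probabilities then differ by $o(1)$, which a certifier cannot allow. So $n>2^{g/4}/2=W^{\Omega(1)}$. □
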